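# Explicit State Feedback for Singular Arcs in Average Optimal Control of Logistic Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve an infinite-horizon average optimal control problem with nonlinear control-affine dynamics. One control drives the scalar ensemble $\dot x=-r(\omega)x-c(\omega)x^2+u$, and the cost is the time integral of the mean square of the state. The law of $\omega$ is any probability measure on a compact metric space. The coefficients are continuous, positive and related by $c=\alpha+\beta r^2$, as in logistic harvesting with an uncertain carrying capacity.

We express the singular surface, the singular control and the value of the problem without control bounds through one static integral equation, which involves the present state and no costate. With control bounds and finite value, the optimal control equals this feedback after a finite time. If the bounds are wide enough, it is one bang arc followed by one singular arc. For finitely many scenarios with distinct rates, the singular arc is given by a multisoliton formula. Finally, we show that the problem is the scaling limit of average quadratic regulation near a nondegenerate fold in any dimension, for small uncertainty, small controls and trajectories confined near equilibrium.

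## I. Introduction

In *average*, or *ensemble*, optimal control, one input acts on a family of systems indexed by a random parameter $\omega$ with law $\mu$, and the expected cost is minimized. When the dynamics $\dot x=f_0+uf_1$ are affine in the input, the Maximum Principle does not determine the control on singular arcs. Aronna, de Lima Monteiro and Sierra [1] showed that on such arcs

$$u=-\frac{\int_\Omega p\,[f_0,[f_0,f_1]]\,d\mu}{\int_\Omega p\,[f_1,[f_0,f_1]]\,d\mu},\tag{1}$$

provided that the denominator is not zero.

Formula (1) contains one costate for each scenario, and these are known only once the boundary value problem has been solved. In deterministic problems of low dimension, the vanishing of the switching function and of its derivative eliminates the costate. For an ensemble, these are two equations for infinitely many unknowns. Thus (1) does not say at which states a singular arc begins, which function of the state the control is, or whether the arc is optimal.

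We answer these three questions for the following problem, called $(P)$:

$$\min_u\ J:=\int_0^\infty\!\!\int_\Omega x(t,\omega)^2\,d\mu(\omega)\,dt$$

subject to

$$\dot x(t,\omega)=-r(\omega)x(t,\omega)-c(\omega)x(t,\omega)^2+u(t),\tag{2}$$

with $x(0,\cdot)=x_0\in C(\Omega)$ and $u(t)\in[u_{\min},u_{\max}]$, where $u_{\min}<0<u_{\max}$. We assume that $\Omega$ is compact, that $r,c$ are continuous and positive, and that $c=\alpha+\beta r^2$ for two real constants. The law and the initial profile are arbitrary.

Given the present profile $x$, we solve

$$\mu(d\omega)=N(d\omega)\int_\Omega\frac{2\big[r(\omega)+c(\omega)(x(\omega)-x(\omega'))\big]}{r(\omega)+r(\omega')}\,N(d\omega')\tag{3}$$

for a positive measure $N$, requiring the integral to be nonnegative for every $\omega$. With $n=N/N(\Omega)$, we put

$$\sigma=\int_\Omega x\,dn,\qquad a=\int_\Omega r\,(x-\sigma)\,dn,\qquad u_s=a+\beta a^2.\tag{4}$$

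The singular surface is then $\{\sigma=0\}$, and the singular control is $u_s$. Without control bounds, it is globally optimal to jump to this surface and stay on it (Theorem V.2), and the value has a closed form (Theorem V.3). Theorem V.4 treats bounded controls. Proposition V.5 shows that the construction requires the relation between $c$ and $r$.

The Maximum Principle for average costs was proved by Bettiol and Khalil [6], and (1) was extended to uncertain initial states in [2]. For finite horizons, [4] characterizes the value function by a Hamilton–Jacobi–Bellman equation in a Hilbert space, and [3] gives limit theorems for sample approximations of regularized problems. Explicit optimal controls are known for linear ensembles [13], and inverse scattering gives minimum-energy pulses for the Bloch equations [10]. For one scenario, our solution is the classical most rapid approach path [17]. Deterministic control near bifurcations is studied in [5], [14]. We know of no earlier explicit optimal singular feedback for a nonlinear ensemble with a general law.

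The algebra behind (3) comes from integrable systems. For constant $c$, the map $x\mapsto u$ in (2) is Gardner's transformation [15]. With finitely many scenarios, the singular extremals are then motions of a Neumann–Rosochatius system, whose relation to Schrödinger operators is classical [9], [16]. For $\beta\ne0$ the associated spectral problem is of Camassa–Holm type [7]. At $x=0$, equation (3) is Chandrasekhar's conservative $H$-equation [8]. These connections suggested the formulas, but the proofs do not use them.

Section II fixes the notation, and Section III solves (3). Section IV gives a sufficient condition for optimality, and Section V contains the main theorems. Section VI treats sample averages, harvesting and systems near a fold. Section VII concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the supremum norm of a function and for the total variation of a measure. We set $\langle h,\nu\rangle=\int_\Omega h\,d\nu$, and $h\nu$ is the measure with density $h$ with respect to $\nu$. A prime always means evaluation at a second point $\omega'$, so that $r'=r(\omega')$ and $dN'=N(d\omega')$.

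The following assumptions hold throughout, except that (H1) is dropped in Proposition V.5.

**(H0)** $\Omega$ is a compact metric space, $\mu$ is a Borel probability measure with $\operatorname{supp}\mu=\Omega$, and $r,c\in C(\Omega)$ are positive.

**(H1)** $c=\gamma(r)$, where $\gamma(s)=\alpha+\beta s^2$ and $\alpha,\beta\in\mathbb R$.

Unless stated otherwise, $C$ denotes a positive constant that depends only on $r_{\min},r_{\max},c_{\min},c_{\max}$.

A *process* $(x,u)$ consists of $u\in L^\infty_{\rm loc}([0,\infty))$ and a solution of (2) with $x(0)\in C(\Omega)$ that exists for all $t\ge0$ and all $\omega$. Controls that make some scenario blow up are thus excluded. The curve $t\mapsto x(t)\in C(\Omega)$ is locally Lipschitz and differentiable almost everywhere.

Problem $(P)$ minimizes $J$ over the processes that start at $x_0$ and respect the bounds. In problem $(P_\infty)$ the bounds are removed and an initial impulse is allowed: $x(0)=x_0+s$ with any constant $s\in\mathbb R$. We denote the value of $(P_\infty)$ by $V(x_0)$.

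Let $m_0=\langle1/c,\mu\rangle$. Dividing (2) by $c$ and integrating gives

$$\int_0^T\langle x^2,\mu\rangle\,dt=\Big\langle\frac{x(0)-x(T)}c,\mu\Big\rangle+\int_0^T\Big(m_0u-\Big\langle\frac{rx}c,\mu\Big\rangle\Big)dt.\tag{5}$$

## III. Existence of balancing measures

**Definition III.1.** A finite positive measure $N$ *balances* $x\in C(\Omega)$ if the function

$$D:=2\int\frac{r+c(x-x')}{r+r'}\,dN'$$

is nonnegative on $\Omega$ and $\mu=DN$.

To such a pair we attach $n,\sigma,a,u_s$ as in (4), the number $\theta=1+2\beta a$, and

$$p=\Big(\int\frac{2(x-x')}{r+r'}\,dN'\Big)N,\qquad q=\Big(\int\frac{2r}{r+r'}\,dN'\Big)N,\qquad L=\langle x,p\rangle.\tag{6}$$

The signed measure $p$ will be the costate, with the sign opposite to that in [1]. Adding a constant to $x$ adds the same constant to $\sigma$ and changes none of the other objects.

**Lemma III.1.** *Let $N$ balance $x$, and let $d=\langle|x-\sigma|,n\rangle$.*

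*(i) One has $\mu=q+cp$ and $p(\Omega)=0$. The measure $q$ has full support, and*
$$\|q\|=\|N\|^2=1/\theta\in[c_{\min}/c_{\max},\,c_{\max}/c_{\min}].$$

*(ii) $\langle x^2,\mu\rangle-\langle rx+cx^2,p\rangle=\sigma^2/\theta$.*

*(iii) $C^{-1}L\le\langle(x-\sigma)^2,n\rangle\le CL$ and $r_{\min}L\le\langle x^2,q\rangle$.*

*(iv) $\|p\|+|u_s|\le Cd$, $\ x-\sigma\ge-r/c-Cd$, and $\mu\le C(1+\|x\|)\,n$.*

*Proof.* (i) The equality $\mu=q+cp$ restates $\mu=DN$, and $q$ has full support because $\mu\ll N\ll q$. Exchanging $\omega$ and $\omega'$ gives $p(\Omega)=0$ and $\|q\|=\|N\|^2$. Hence $\langle1/c,q\rangle=m_0$, which yields the bounds on $\|q\|$. By the same exchange and (H1),

$$\langle c,p\rangle=\iint\frac{(c-c')(x-x')}{r+r'}\,dN\,dN'=\beta\iint(r-r')(x-x')\,dN\,dN'=2\beta a\|N\|^2.$$

Therefore $1=\|q\|+\langle c,p\rangle=\theta\|N\|^2$.

(ii) The left-hand side equals

$$\langle x^2,q\rangle-\langle rx,p\rangle=\iint\frac{2r\,xx'}{r+r'}\,dN\,dN'=\langle x,N\rangle^2.$$

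(iii) Symmetrization gives $L=\iint(x-x')^2(r+r')^{-1}dN\,dN'$, which proves the first assertion. The kernel $(r+r')^{-1}=\int_0^\infty e^{-rs}e^{-r's}ds$ is positive semidefinite. Expanding the square thus gives $L\le\langle x^2/r,q\rangle$.

(iv) The bound on $p$ follows from $|x-x'|\le|x-\sigma|+|x'-\sigma|$. Next, $|a|\le r_{\max}d$ and $u_s=a(1+\theta)/2$. The inequality $D\ge0$ reads

$$\Big(\frac rc+x-\sigma\Big)\int\frac{dN'}{r+r'}\ge\int\frac{x'-\sigma}{r+r'}\,dN',$$

which gives the lower bound on $x$. Finally, $D\le C(1+\|x\|)$. ∎

**Theorem III.2.** *(i) Let probability measures $\mu_k$ on $\Omega$ converge weakly to $\mu$, and let $x_k\to x$ in $C(\Omega)$. Suppose that $N_k$ balances $x_k$ for the law $\mu_k$ on the space $\operatorname{supp}\mu_k$. Then $(N_k)$ is bounded, and each of its weak limit points balances $x$.*

*(ii) Every $x\in C(\Omega)$ has a balancing measure.*

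*Proof.* (i) Boundedness follows from Lemma III.1(i). If $N_k\to N$ weakly, then $D_k\to D$ uniformly on $\Omega$, since the kernels are continuous and converge uniformly. Hence $\mu=DN$. Each point of $\Omega$ is a limit of points of $\operatorname{supp}\mu_k$, so $D\ge0$.

(ii) By (i), it suffices to treat a finite set $\Omega$. We use the Knaster–Kuratowski–Mazurkiewicz lemma [12]: closed subsets $E_i$ of the probability simplex have a common point if each $n$ belongs to some $E_i$ with $n_i>0$. Put

$$\Gamma_{ij}=\frac{2(r_i/c_i+x_i-x_j)}{r_i+r_j},\qquad w_i=\frac{\mu_i}{c_im_0},\qquad E_i=\{n:\ n_i(\Gamma n)_i\ge w_i\,n^\top\Gamma n\}.$$

The terms containing $x$ are antisymmetric, so $n^\top\Gamma n>0$ on the simplex. Since $\sum w_i=1$,

$$\sum_{n_i>0}n_i(\Gamma n)_i=n^\top\Gamma n\ge\sum_{n_i>0}w_i\,n^\top\Gamma n.$$

The lemma therefore provides a common point $n$. Summing its defining inequalities shows that they are all equalities. The measure $N=(m_0/n^\top\Gamma n)^{1/2}n$ then satisfies $N_ic_i(\Gamma N)_i=\mu_i>0$, as required. ∎

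## IV. Sufficient optimality conditions

Along a process, consider the adjoint equation in the space of measures. For $\mu=q+cp$, it has the two equivalent forms

$$\dot p=(r+2cx)p-2x\mu,\qquad\dot q=(r+2cx)q-r\mu.\tag{7}$$

The switching function $\Psi=p(\Omega)$ satisfies $\dot\Psi=\langle r+2cx,p\rangle-2\langle x,\mu\rangle$ and

$$\ddot\Psi=\Phi-2u\,q(\Omega),\qquad\Phi:=\langle r^2+2rcx+2c^2x^2,p\rangle-2\langle cx^2,\mu\rangle.\tag{8}$$

Setting $\ddot\Psi=0$ gives formula (1) for our problem. The next lemma is a verification argument of Weierstrass type. It shows that positivity of $q$ leads to global optimality.

**Lemma IV.1.** *Let $(x,u)$ be a process of finite cost. Let $(p,q)$ solve (7), with $q(t)\ge0$, $\sup_t\|q(t)\|<\infty$ and $\Psi(t)=0$ for large $t$. Then, for every process $(\tilde x,\tilde u)$ of finite cost and $\delta=\tilde x-x$,*

$$J(\tilde x)=J(x)+\langle\delta(0),p(0)\rangle+\int_0^\infty(\tilde u-u)\Psi\,dt+\int_0^\infty\langle\delta^2,q\rangle\,dt.\tag{9}$$

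*Proof.* We have $\dot\delta=-(r+2cx)\delta-c\delta^2+\tilde u-u$. By (7),

$$\frac d{dt}\langle\delta,p\rangle=\langle\delta^2,q\rangle+(\tilde u-u)\Psi-\langle\tilde x^2-x^2,\mu\rangle.\tag{10}$$

Let $I(T)=\int_0^T\langle\delta^2,q\rangle\,dt$. With constants depending on both processes, (10) and the Cauchy–Schwarz inequality give

$$I\le C+|\langle\delta,p\rangle|,\qquad\langle\delta,p\rangle^2\le C\big(\langle\delta^2,\mu\rangle+\dot I\big).$$

If $I\to\infty$, then $1\le C(\langle\delta^2,\mu\rangle+\dot I)/I^2$ for all large times. This is impossible, because the right-hand side is integrable at infinity. So $I$ is bounded and $\langle\delta,p\rangle\in L^2(0,\infty)$. Integrating (10) up to times $T_j\to\infty$ at which $\langle\delta,p\rangle\to0$ gives (9). ∎

## V. Control characterization

### A. The singular feedback

The main step is that the balance equation is preserved by the system

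$$\dot x=-rx-cx^2+u,\qquad\dot N=(cx-\beta ar)N,\qquad a=\frac{\langle rx,N\rangle}{\|N\|},\quad u=a+\beta a^2.\tag{11}$$

**Lemma V.1.** *Let $N_0$ balance $x_0$, with $\langle x_0,N_0\rangle=0$. Then (11) has a solution on $[0,\infty)$ starting at $(x_0,N_0)$. For all $t$, the measure $N(t)$ balances $x(t)$ and $\langle x(t),N(t)\rangle=0$. The measures (6) solve (7), with $\Psi\equiv0$. Moreover,*

$$L(t)\le e^{-r_{\min}t}L(0),\qquad J(x)\le L(0)\le C\|x_0\|^2,\qquad|u|\le C\sqrt L,$$

$$-r/c-C\sqrt L\le x\le C\|x_0\|,\qquad\langle x^2,\mu\rangle\le C(1+\|x_0\|)L.$$

*Proof.* Writing $N=e^gN_0$ turns (11) into a differential equation for $(x,g)\in C(\Omega)^2$ whose right-hand side is Lipschitz on bounded sets. Consider its maximal solution. We have

$$\frac d{dt}(xN)=(1+\beta a)(a-rx)N.\tag{12}$$

The right-hand side has total mass zero, so $\langle x,N\rangle\equiv0$.

For real $\lambda\notin-r(\Omega)$, put

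$$F_\lambda=\Big\langle\frac1{r+\lambda},N\Big\rangle,\qquad G_\lambda=\Big\langle\frac x{r+\lambda},N\Big\rangle.$$

By (H1), $c=\gamma(\lambda)+\beta(r-\lambda)(r+\lambda)$. Hence

$$\dot F_\lambda=\gamma(\lambda)G_\lambda+\beta\langle(r-\lambda)x,N\rangle-\beta a\big(\|N\|-\lambda F_\lambda\big).$$

Using $\langle x,N\rangle=0$, the definition of $a$, and (12), we obtain

$$\dot F_\lambda=\beta a\lambda F_\lambda+\gamma(\lambda)G_\lambda,\qquad\dot G_\lambda=uF_\lambda+(1+\beta a)\lambda G_\lambda.\tag{13}$$

Let $F,G$ denote the values at $\lambda=r(\omega)$. Then $D/2=(r+cx)F-cG$, and

$$\begin{aligned}\dot D/2&=c(-rx-cx^2+u)F+(r+cx)(\beta arF+cG)-cuF-c(1+\beta a)rG\\&=-(cx-\beta ar)\big[(r+cx)F-cG\big].\end{aligned}$$

Thus

$$\dot D=-(cx-\beta ar)D.\tag{14}$$

It follows that $D$ stays nonnegative and that $DN$ is constant. So $N(t)$ balances $x(t)$.

Since $q=2rFN$, we also get

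$$\dot q=2r(cG+cxF)N=2r\big[(r+2cx)F-D/2\big]N=(r+2cx)q-r\mu.$$

This is (7), and $\Psi\equiv0$ by Lemma III.1(i). By (7) and Lemma III.1(iii),

$$\dot L=\langle cx^2,p\rangle-2\langle x^2,\mu\rangle=-\langle x^2,\mu\rangle-\langle x^2,q\rangle\le-\langle x^2,\mu\rangle-r_{\min}L.$$

This gives the estimates on $L$ and $J$.

Since $d\le C\sqrt L$, Lemma III.1(iv) bounds $|u|$ and bounds $x$ from below. Where $x\ge0$ we have $\dot x\le|u|$, so $x\le\|x_0\|+\int|u|\,dt\le C\|x_0\|$. The estimate on $\langle x^2,\mu\rangle$ follows from Lemma III.1(iii) and (iv). Finally, $x$ is bounded and $g$ grows at most linearly, so the solution is global. ∎

**Theorem V.2** (State feedback). *Assume (H0) and (H1).*

*(i) The numbers $\sigma,a,\theta,u_s$ do not depend on the choice of balancing measure, and they are continuous functions of $x\in C(\Omega)$. The set $\Sigma=\{\sigma=0\}$ meets each line $x+\mathbb R$ exactly once.*

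*(ii) For every $x_0\in C(\Omega)$, problem $(P_\infty)$ has a unique solution. It starts at $x_0-\sigma(x_0)$, stays on $\Sigma$, and satisfies*
$$u(t)=u_s(x(t)).$$
*Both $|u(t)|$ and $\|x(t)\|_{L^2(\mu)}$ are $O(e^{-r_{\min}t/2})$.*

*(iii) The function $V$ is convex, and the measure $p$ in (6) is a subgradient of $V$ at $x$. Every process satisfies, for all $T\ge0$,*

$$\int_0^T\langle x^2,\mu\rangle\,dt+V(x(T))=V(x(0))+\int_0^T\frac{\sigma(x(t))^2}{\theta(x(t))}\,dt.\tag{15}$$

*Proof.* Choose a measure that balances $x_0$, and subtract the corresponding $\sigma$ from $x_0$. Let $(x,u)$ be the process given by Lemma V.1. For any competitor of finite cost in $(P_\infty)$, the function $\delta(0)$ is constant, so $\langle\delta(0),p(0)\rangle=0$. By (9),

$$J(\tilde x)=J(x)+\int_0^\infty\langle\delta^2,q\rangle\,dt.$$

Since $q$ has full support, $(x,u)$ is the unique solution.

In particular, $\sigma$ and $u(0)=a+\beta a^2$ do not depend on the measure chosen. Neither does $a$, because $a\mapsto a+\beta a^2$ is injective where $1+2\beta a>0$. Continuity now follows from Theorem III.2(i). Together with $\sigma(x+s)=\sigma(x)+s$, this proves (i) and (ii).

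Applying (9) to the solutions for two profiles $x$ and $y$ gives

$$V(y)\ge V(x)+\langle y-x,p\rangle.$$

So $V$ is convex. It is locally Lipschitz because $\|p\|\le C\|x\|$.

Along a process, let $t$ be a point of differentiability of both $x(\cdot)$ and $V(x(\cdot))$, and let $p$ be attached to $x(t)$. The function $s\mapsto V(x(s))-\langle x(s),p\rangle$ has a minimum at $t$. By Lemma III.1(ii),

$$\frac d{dt}V(x(t))=-\langle rx+cx^2,p\rangle=\frac{\sigma^2}\theta-\langle x^2,\mu\rangle.$$

Integration gives (15). ∎

Along these arcs the coefficient of $u$ in (8) is $-2/\theta$, so the denominator in (1) never vanishes. By (15), a process that stays on $\Sigma$ has cost at most $V(x(0))$. The optimal process is therefore the only one that stays on $\Sigma$ from a given point.

### B. The value function

Let $m_2=\langle r^2/c^2,\mu\rangle$. If $N$ balances $x\in\Sigma$, put $\bar r=\langle r/c,N\rangle/\langle1/c,N\rangle$ and

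$$\begin{aligned}W(x,N)={}&\Big\langle\frac xc-\frac r{c^2}\log D,\ \mu\Big\rangle-\iint\frac{(\alpha+\beta rr')\,x+\alpha(r-r')/c}{cc'}\,dN\,dN'\\&+\int_{r_{\min}}^{\bar r}\Big(\frac{\beta m_2}{\gamma(s)}-\frac{\alpha m_0}{\gamma(s)^2}\Big)ds.\end{aligned}$$

This is well defined. Indeed, $\gamma>0$ on $[r_{\min},r_{\max}]$, the function $D$ is bounded and positive $\mu$-almost everywhere, and $\langle1/D,\mu\rangle\le\|N\|$.

**Theorem V.3.** *Assume (H0) and (H1). The profile $0$ has a unique balancing measure $N_*$. For every $x\in C(\Omega)$ and every $N$ that balances it,*

$$V(x)=W(x-\sigma(x),N)-W(0,N_*).$$

*In particular, if $c\equiv1$ and $D_*$ is attached to $(0,N_*)$,*

$$V(x)=\langle x,\mu-N\rangle-\langle r,N-N_*\rangle-\Big\langle r\log\frac D{D_*},\mu\Big\rangle.$$

*Proof.* Let $N_1,N_2$ balance $0$. They have mass one and $D_1,D_2>0$. Hence

$$\Big\langle\frac{D_1}{D_2}+\frac{D_2}{D_1},\mu\Big\rangle=\langle D_1,N_2\rangle+\langle D_2,N_1\rangle=2\|N_1\|\|N_2\|=2.$$

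This forces $D_1=D_2$, and so $N_1=N_2$.

We now differentiate $W$ along (11). Put

$$A_j=\langle c^{-j},N\rangle,\quad B_j=\langle rc^{-j},N\rangle\quad(j=1,2),\qquad X_0=\langle x/c,N\rangle,\quad X_1=\langle rx/c,N\rangle.$$

Since $rc'+r'c=(r+r')(\alpha+\beta rr')$, we have

$$m_0=\langle1/c,q\rangle=\alpha A_1^2+\beta B_1^2=A_1^2\gamma(\bar r).$$

From (11), (12), $\langle x,N\rangle=0$ and $\beta r^2=c-\alpha$, we find

$$\begin{aligned}\dot A_1&=-\beta aB_1,&\dot B_1&=\alpha aA_1,\\ \dot A_2&=X_0-\beta aB_2,&\dot B_2&=X_1-aA_1+\alpha aA_2,\\ \dot X_0&=(1+\beta a)(aA_1-X_1),\qquad&\beta\dot X_1&=(1+\beta a)(\beta aB_1+\alpha X_0).\end{aligned}$$

Consequently,

$$\dot{\bar r}=a\,\gamma(\bar r),\tag{16}$$

and

$$\begin{aligned}\frac d{dt}(\alpha A_1X_0+\beta B_1X_1)&=m_0u+\alpha(B_1X_0-A_1X_1),\\ \frac d{dt}(A_1B_2-B_1A_2)&=A_1X_1-B_1X_0-aA_1^2.\end{aligned}$$

The double integral in $W$ equals $\alpha A_1X_0+\beta B_1X_1+\alpha(A_1B_2-B_1A_2)$. Its derivative is therefore $m_0u-\alpha m_0a/\gamma(\bar r)$. By (2) and (14), the first term of $W$ has derivative $-\langle x^2,\mu\rangle+m_0u-\beta m_2a$. By (16), the last term has derivative $\beta m_2a-\alpha m_0a/\gamma(\bar r)$. Altogether,

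$$\dot W=-\langle x^2,\mu\rangle.$$

It remains to let $t\to\infty$. By Lemmas V.1 and III.1, the quantities $\|p\|$, $\langle|x|,N\rangle$ and $\langle x^2,\mu\rangle$ tend to zero. So $q\to\mu$, and every weak limit point of $N(t)$ balances $0$. Hence $N(t)\to N_*$ weakly and $D(t)\to D_*$ in $L^2(\mu)$. Since $D(t)$ and $\langle1/D(t),\mu\rangle$ are bounded, the functions $\log D(t)$ are uniformly integrable. Thus $W(x(t),N(t))\to W(0,N_*)$, which proves the formula. ∎

### C. Bounded controls

The *most rapid approach policy* is

$$u=\begin{cases}u_{\min}&\text{if }\sigma(x)>0,\\u_{\max}&\text{if }\sigma(x)<0,\\u_s(x)&\text{if }\sigma(x)=0.\end{cases}\tag{17}$$

By this we mean the process that follows the bang arc until the first time $\tau\ge0$ at which it meets $\Sigma$, and then follows (11).

**Theorem V.4** (Optimal synthesis). *Assume (H0) and (H1).*

*(i) For every $R>0$ there is $U_R$, independent of $\mu$, with the following property. If $\|x_0\|\le R$ and $\min(|u_{\min}|,u_{\max})\ge U_R$, then (17) is admissible, reaches $\Sigma$ in finite time, and is the unique solution of $(P)$.*

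*(ii) Let $u_{\min}<0<u_{\max}$ and $x_0$ be arbitrary, and suppose that $(P)$ has finite value. Then $(P)$ has a unique solution. After a finite time it stays on $\Sigma$ and satisfies $u(t)=u_s(x(t))$.*

*Proof.* **Step 1: a criterion.** Suppose that the bang arc, with control $u_b$, reaches $\Sigma$ at time $\tau$, and that the subsequent singular control respects the bounds. Take $(p,q)$ from Lemma V.1 on $[\tau,\infty)$ and extend it backwards by (7). Then

$$q(t)\ge\exp\Big(-\int_t^\tau(r+2cx)\,ds\Big)\,q(\tau)\ge0\qquad(0\le t\le\tau).\tag{18}$$

We claim that (17) is the unique solution if

$$|\Phi|<2|u_b|\,\|q\|\quad\text{on }[0,\tau].\tag{19}$$

Indeed, $\Psi(\tau)=\dot\Psi(\tau)=0$, and by (8) the function $\ddot\Psi$ has the sign of $-u_b$ on $[0,\tau)$. So does $\Psi$. Hence $(\tilde u-u)\Psi\ge0$ for every admissible $\tilde u$, and (9) proves the claim.

**Step 2: proof of (i).** Suppose that $\sigma(x_0)\ge0$; the other case is symmetric. Assume that $b=|u_{\min}|$ is at least $2R$ and at least twice the maximum of $|rs+cs^2|$ over $\Omega$ and $|s|\le4R$.

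While $\|x\|\le4R$, the bang arc satisfies $-3b/2\le\dot x\le-b/2$. Thus $\|x\|\le4R$ on $[0,2R/b]$, and $x\le0$ at the end of this interval. Since $\sigma$ is an average of $x$ and is continuous, the arc meets $\Sigma$ at some $\tau\le2R/b\le1$.

By Lemma V.1, the singular control is bounded in terms of $R$. By (7) and (18), $|\Phi|$ and $1/\|q\|$ are bounded on $[0,\tau]$ in terms of $R$. These bounds depend neither on $\mu$ nor on the control bounds. So Step 1 applies when $U_R$ is large.

In the remaining steps, constants may also depend on $u_{\min}$ and $u_{\max}$.

**Step 3: existence and uniqueness in (ii).** Admissible trajectories are uniformly bounded above. They are also uniformly bounded below, because below a fixed level one has $\dot x\le-c_{\min}x^2/2$, which leads to blow-up.

A minimizing sequence of controls has a weak-* convergent subsequence. Its primitives converge locally uniformly, and so do its trajectories, by Grönwall's inequality. Fatou's lemma shows that the limit is optimal.

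Let $(x_1,u_1)$ and $(x_2,u_2)$ be solutions. Their mean $y=(x_1+x_2)/2$ satisfies

$$\dot y=-ry-cy^2+\tfrac12(u_1+u_2)-\tfrac c4(x_1-x_2)^2.$$

So the trajectory $\hat x$ of the mean control is global and $\hat x\ge y$. By (5), its cost is at most the optimal value minus $\int_0^\infty\langle r(\hat x-y)/c,\mu\rangle\,dt$. Hence $\hat x=y$, and therefore $x_1=x_2$.

**Step 4: the policy (17) is the unique solution from every point of**

$$\mathcal N_\eta=\{x\in C(\Omega):\ x\le\eta,\ \sigma(x)\ge-\eta\}$$

**when $\eta$ is small.** For $x\in\mathcal N_\eta$ and $\eta\le1$, we have $|\sigma|\le\eta$ and $d=2\langle(x-\sigma)^+,n\rangle\le4\eta$. Lemmas III.1 and V.1 give

$$\|x\|\le C,\qquad\|p\|+\langle|x|,\mu\rangle+L+V(x)\le C\eta.\tag{20}$$

Let $t_1$ be small, $\eta=t_1^3$ and $x_0\in\mathcal N_\eta$. The bang arc exists on $[0,t_1]$ and satisfies $\|x(t)-x_0\|\le Ct$. We show that it meets $\Sigma$ in this interval.

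If $\sigma(x_0)>0$, then $\dot x\le u_{\min}$ wherever $x\ge0$. So $x\le0$, and hence $\sigma\le0$, by the time $\eta/|u_{\min}|\le t_1$.

Suppose instead that $\sigma(x(t))<0$ on all of $[0,t_1]$, with $u=u_{\max}$. Since $\langle|x(t)|,\mu\rangle\le Ct_1$, equation (2) gives

$$\langle x(t),\mu\rangle\ge u_{\max}t/2-C\eta.$$

Let $\varrho\ge t_1$ be the maximum of $t+|\sigma(x(t))|$ on $[0,t_1]$, attained at $t_*$. Let $y$ be the singular arc with $y(0)=x(t_*)-\sigma(x(t_*))$. Then

$$\langle y(0),\mu\rangle\ge\varrho/C,\qquad y(0)\le C\varrho,\qquad\|y(0)\|\le C.$$

As above, the last two bounds give $L\le C\varrho$ at $y(0)$. By Lemma V.1, the derivative of $\langle y,\mu\rangle$ is then at most $C\sqrt\varrho$ in absolute value. Hence $\langle y,\mu\rangle$ stays above half its initial value for a time $\sqrt\varrho/C$, and

$$V(x(t_*))\ge\varrho^{5/2}/C.$$

On the other hand, (15) and (20) give

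$$V(x(t_*))\le C\eta+Ct_1\varrho^2\le Ct_1\varrho^2.$$

Thus $\sqrt{t_1}\le\sqrt\varrho\le Ct_1$, which is false for small $t_1$.

So $\tau\le t_1$ and $x(\tau)\in\mathcal N_{Ct_1}$. By (20) and Lemma V.1, the singular control is $O(\sqrt{t_1})$ and respects the bounds. By (7) and (20), on $[0,\tau]$ we have $\|p\|+|\Phi|\le Ct_1$ and $\|q\|\ge1-Ct_1$. Hence (19) holds for small $t_1$.

**Step 5: every admissible process of finite cost enters $\mathcal N_\eta$.** Its trajectory is bounded and Lipschitz in time, so $\langle x^2,\mu\rangle\to0$. The function $w=x-\langle x,\mu\rangle$ then satisfies $\dot w\le-rw+o(1)$, uniformly on $\Omega$. Therefore

$$\limsup_{t\to\infty}\ \max_\Omega x(t)\le0.\tag{21}$$

By (15) and the bound $V(x)\le C\|x\|^2$, we also have $\sigma(x(\cdot))\in L^2(0,\infty)$. So the process enters $\mathcal N_\eta$.

The tail of an optimal process is optimal, so Step 4 completes the proof. ∎

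### D. Necessity of (H1)

Equation (3) makes sense for arbitrary positive coefficients. However, it describes the costate for all laws only under (H1).

**Proposition V.5.** *Let $\Omega$ be finite, and let $r,c$ be positive with $r$ nonconstant. Suppose that, for every law of full support, each balanced pair with $\langle x,N\rangle=0$ is the initial point of a $C^1$ curve of balanced pairs along which $x$ solves (2) for some control and the measures (6) solve (7). Then (H1) holds.*

*Proof.* At the initial time, write $\dot N=(cx-h)N$. Substituting (3) and (6) in the equation for $q$ gives

$$\int\frac{h+h'}{r+r'}\,dN'=\int\frac{(c'-c)x'}{r+r'}\,dN'.\tag{22}$$

The equation for $p$ gives

$$\int\frac{(c'-c)xx'-(x-x')(h+h')}{r+r'}\,dN'=-\langle x,N\rangle=0.$$

Combining the two, we get $\int x'(h+h')(r+r')^{-1}dN'=0$.

Choose points $\omega_1,\omega_2$ with $r_1\ne r_2$. Let $N$ be uniform and $x=\epsilon(\mathbf 1_{\omega_1}-\mathbf 1_{\omega_2})$. For small $\epsilon>0$ we have $D>0$, and after scaling $N$ the measure $\mu=DN$ is a probability. For this pair, the last identity becomes

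$$\frac{h+h_1}{r+r_1}=\frac{h+h_2}{r+r_2}\quad\text{on }\Omega.$$

Evaluation at $\omega_1$ gives $h_1/r_1=h_2/r_2$, and it follows that $h/r$ is constant on $\Omega$. So the left-hand side of (22) is constant. Comparing the right-hand side with its value at $\omega_1$, we get

$$\frac{c_1-c}{r+r_1}-\frac{c_2-c}{r+r_2}=\frac{c_1-c_2}{r_1+r_2}.$$

Clearing denominators shows that $c-\dfrac{c_1-c_2}{r_1^2-r_2^2}\,r^2$ is constant. ∎

## VI. Examples

### A. Sample average problems

If $\mu_k\to\mu$ weakly, Theorems III.2(i) and V.2(i) show that the functions $\sigma$ and $u_s$ computed from $\mu_k$ converge pointwise to those computed from $\mu$. This holds almost surely for empirical measures of independent samples. For a finite sample, the singular arc can be integrated by linear algebra.

**Proposition VI.1.** *Let $\Omega$ consist of $k$ points with $r_1<\dots<r_k$. For $1\le j<k$, let $\zeta_j\in(r_j,r_{j+1})$ be the zero of $\lambda\mapsto\sum_i\mu_i/(r_i^2-\lambda^2)$. Along a solution given by Lemma V.1, put $\hat t=\int_0^t\theta\,ds$ and $b_j=F_{-\zeta_j}(0)/F_{\zeta_j}(0)$. Then $n(t)$ is the unique solution of*

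$$\sum_in_i=1,\qquad\sum_in_i\Big(\frac1{r_i-\zeta_j}-\frac{b_je^{-\zeta_j\hat t}}{r_i+\zeta_j}\Big)=0\quad(1\le j<k).\tag{23}$$

*The singular control is a rational function of the exponentials $e^{-\zeta_j\hat t}$. If $c\equiv1$, then $\hat t=t$ and $u=\frac d{dt}\sum_ir_in_i$.*

*Proof.* We have the identity

$$\lambda F_\lambda F_{-\lambda}+\gamma(\lambda)\big(F_\lambda G_{-\lambda}-F_{-\lambda}G_\lambda\big)=\lambda\sum_i\frac{\mu_i}{r_i^2-\lambda^2}.$$

Indeed, both sides are odd rational functions with simple poles at $\pm r_i$. They vanish at infinity, since $G_\lambda=O(\lambda^{-2})$, and their residues agree by (3). At $\lambda=\zeta_j$, this identity and (13) give

$$\frac d{dt}\frac{F_{-\zeta_j}}{F_{\zeta_j}}=-\theta\zeta_j\frac{F_{-\zeta_j}}{F_{\zeta_j}},$$

which proves (23).

Let $\nu$ solve the homogeneous system, and put $F^\nu_\lambda=\sum_i\nu_i/(r_i+\lambda)$. The function $F_\lambda F^\nu_{-\lambda}-F_{-\lambda}F^\nu_\lambda$ has at most $2k$ simple poles, is $O(\lambda^{-3})$, and vanishes at the $2k-2$ points $\pm\zeta_j$. It is therefore zero, so $F^\nu_\lambda/F_\lambda$ is even. The poles of this ratio can only be zeros of $F_\lambda$, which are real and negative. Hence it has no poles. As it vanishes at infinity, $\nu=0$.

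Finally, (16) reads $a=(1+2\beta a)\gamma(\bar r)^{-1}\,d\bar r/d\hat t$. This expresses $a$, and hence $u$, rationally in the exponentials. ∎

For $c\equiv1$, system (13) says that $\psi=e^{-\lambda t/2}F_\lambda$ solves $\ddot\psi=(\lambda^2/4+u)\psi$. Formula (23) is then a form of the classical construction of reflectionless, or multisoliton, potentials [11], with constants $b_j$ of either sign.

### B. Example: logistic harvesting

Consider a stock $\dot X=\rho X-\kappa X^2-bY$, with harvest rate $Y$ and positive parameters $\rho,\kappa,b$. Fix a reference rate $Y_0>0$ such that $\rho^2>4\kappa bY_0$ in all scenarios, and set

$$r=\sqrt{\rho^2-4\kappa bY_0},\qquad x=\frac1b\Big(X-\frac{\rho+r}{2\kappa}\Big),\qquad u=Y_0-Y.$$

This gives (2) with $c=\kappa b$. By (5), the cost on $[0,T]$ is a constant minus the sum of a multiple of the catch, a weighted mean stock and a terminal stock value.

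Assumption (H1) holds in two cases:

- The growth rate $\rho$ is uncertain and $\kappa b$ is known. Then $\beta=0$.
- The growth rate is known and $(\kappa,b)$ has any compactly supported joint law. Then $c=(\rho^2-r^2)/(4Y_0)$. The singular harvest is $Y=Y_0\theta^2$, so it is always positive.

The next example shows why $N$ must be a measure rather than a density. Take $\Omega=[1,2]$, $r(\omega)=\omega$, $c\equiv1$ and $N=\frac12(\delta_1+d\omega)$. The function $M(\omega)=\int\omega(\omega+\omega')^{-1}dN'$ is strictly increasing, and $M(1)<1/2$. Put

$$s=\frac{M(1)}{1-2M(1)},\qquad x_0=s\,(\omega-\langle\omega,N\rangle).$$

Then $D=2[(1+2s)M-s]$ vanishes at $1$ and is positive elsewhere. So $\mu=DN$ is an absolutely continuous probability of full support, and $N$ balances $x_0\in\Sigma$.

The costate has an atom at $\omega=1$, although the law has none. By (14), $D(t,1)=0$ for all $t$, so $x(t,1)=-1+G/F\to-1$. The solution of $(P_\infty)$ thus drives one scenario to its unstable equilibrium. In every finite sample problem, by contrast, all sampled scenarios tend to $0$.

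### C. Systems near a fold

Consider $\dot z=f_0(z,\xi)+uf_1(z,\xi)$, where the state $z$ and the parameter $\xi$ have any finite dimensions. We assume the following conditions, called **(H2)**.

(i) The fields are $C^3$ near the origin, and $f_0(0,0)=0$. The matrix $\mathcal A=\partial_zf_0(0,0)$ has an algebraically simple zero eigenvalue, and its other eigenvalues have negative real parts.

(ii) Its right and left null vectors $e,\ell$ satisfy $\ell e=1$, $\ell\,\partial_z^2f_0(0,0)[e,e]=-2$ and $\ell f_1(0,0)=1$. Whenever the last two numbers are nonzero, this can be arranged by scaling $e$ and $u$.

(iii) The parameter is $\xi=\varepsilon^2\omega$, where the law $\mu$ of $\omega$ has compact support $\Omega$, and $\ell\,\partial_\xi f_0(0,0)\omega>0$ on $\Omega$. We write this quantity as $r(\omega)^2/4$, with $r>0$.

Apply the implicit function theorem to $\varepsilon^{-2}f_0(\varepsilon se+\varepsilon^2y,\varepsilon^2\omega)=0$, with unknowns $s\in\mathbb R$ and $y\in\ker\ell$. It gives equilibria $z_\varepsilon(\omega)=\varepsilon r(\omega)e/2+O(\varepsilon^2)$, uniformly on $\Omega$.

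Fix a quadratic form $Q\ge0$ with $Q(e)=1$, a continuous profile $w_0$ and a constant $K$. Problem $(P_\varepsilon)$ is to minimize

$$J_\varepsilon=\int_0^\infty\!\!\int_\Omega Q(z-z_\varepsilon)\,d\mu\,dt$$

subject to $z(0)=z_\varepsilon+\varepsilon w_0$, to $\varepsilon^{-2}u\in[u_{\min},u_{\max}]$, and to $|z-z_\varepsilon|\le K\varepsilon$ for all $t$ and $\omega$. The last constraint prevents tipping.

**Theorem VI.2.** *Assume (H2). Suppose that $(P)$, with $c\equiv1$ and $x_0=\ell w_0$, has finite value $\bar J$, and let $(\bar x,\bar u)$ be its solution. Then, for every sufficiently large fixed $K$,*

$$\lim_{\varepsilon\to0^+}\varepsilon^{-1}\inf J_\varepsilon=\bar J.$$

*For any admissible processes with $J_\varepsilon/\varepsilon\to\bar J$, the controls $\varepsilon^{-2}u(s/\varepsilon)$ converge weakly-\* to $\bar u$. The states $\varepsilon^{-1}(z(s/\varepsilon)-z_\varepsilon)$ converge to $\bar x(s)e$, uniformly on compact subsets of $(0,\infty)\times\Omega$.*

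*Proof.* Use the time $s=\varepsilon t$, and put $v=u/\varepsilon^2$ and $w=(z-z_\varepsilon)/\varepsilon=xe+y$, with $y\in\ker\ell$. Then $J_\varepsilon/\varepsilon=\iint Q(w)\,d\mu\,ds$. For $|w|\le K$, Taylor's formula at $z_\varepsilon$ gives

$$\frac{dx}{ds}=-rx-x^2+v+O(|y|+\varepsilon|x|+\varepsilon|v|),\qquad\frac{dy}{ds}=\frac{\mathcal Ay}\varepsilon+O(|x|+|y|+|v|).\tag{24}$$

In this proof, constants may depend on all the data, including $K$. Since $\mathcal A$ is stable on $\ker\ell$,

$$|y(s)|\le C_0e^{-s/(C_0\varepsilon)}+C\varepsilon,\tag{25}$$

where $C_0$ is independent of $K$.

*Lower bound.* Consider admissible processes, and pass to a subsequence along which $v_\varepsilon\to v$ weakly-\*. By (24), (25) and Grönwall's inequality, $x_\varepsilon$ converges locally uniformly to a global solution of (2) with control $v$. By Fatou's lemma, $\liminf J_\varepsilon/\varepsilon$ is at least the cost of $v$, hence at least $\bar J$. If $J_\varepsilon/\varepsilon\to\bar J$, uniqueness in Theorem V.4 gives $v=\bar u$. This also proves the convergence statements.

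*Upper bound.* Since $\bar x$ may approach the unstable equilibrium, we modify its tail. Fix a small $\eta>0$. Let $v=\bar u$ on $[0,T_1]$, $v=\eta$ on $[T_1,T_1+T_2]$, and $v=0$ afterwards. By Theorem V.4, Lemma V.1 and (21), as $T_1\to\infty$,

$$-r-o(1)\le\bar x(T_1)\le o(1),\qquad\langle\bar x(T_1)^2,\mu\rangle\to0.$$

For $v=\eta$, equation (2) has equilibria $x_-<-r$ and $x_+\in(0,\eta/r]$. For large $T_1$, the profile $\bar x(T_1)$ lies between $(x_--r)/2$ and $x_+$. By concavity, the right-hand side of (2) is at least $\eta/2$ on $[(x_--r)/2,0]$. So, with $T_2=C/\eta$, the scalar solution satisfies $0\le x\le\eta/r_{\min}$ at time $T_1+T_2$.

On the middle interval, compare this solution with the one that starts from $0$, which stays in $[0,\eta/r_{\min}]$. Their difference is at most $e^{CT_2}|\bar x(T_1)|$ pointwise. The cost of the interval is therefore at most $C\eta$, once $T_1$ is large enough.

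The scalar solution is bounded independently of $\eta$ and $T_1$. Choose $K$ larger than $C_0+1$ plus $|e|$ times this bound. By (24), (25) and continuation, for small $\varepsilon$ the full system stays in $|w|<K$ on $[0,T_1+T_2]$, and its $x$-component is within $O(\varepsilon)$ of the scalar solution.

For later times, take $\Pi>0$ on $\ker\ell$ with $\mathcal A^\top\Pi+\Pi\mathcal A=-I$, and let $E=x^2+y^\top\Pi y$. When $v=0$, $|x|\le r_{\min}/4$ and $\varepsilon$ is small, (24) and Young's inequality give $dE/ds\le-r_{\min}E$. The tail is thus admissible and has rescaled cost $O(\eta^2)$.

Hence $\limsup\varepsilon^{-1}\inf J_\varepsilon\le\bar J+C\eta$, and we let $\eta\to0$. ∎

The four-state sterile insect model of [1] satisfies (H2)(i) and (ii) at its critical release rate, after translation and scaling. Along its positive equilibria, the wild adult populations are proportional to the aquatic one, and the release rate is a strictly concave quadratic function of the latter.

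At the maximum of this function, the Jacobian block of the wild population is irreducible, has nonnegative off-diagonal entries and has a positive null vector. The remaining eigenvalue is minus the sterile male mortality, so the Perron–Frobenius theorem gives (i). Since sterile males strictly reduce recruitment, $\ell f_1\ne0$. Differentiating the equilibrium equation twice then gives $\ell\,\partial_z^2f_0[e,e]\ne0$.

Theorem VI.2 therefore describes the regulation of this population just below the elimination threshold. It does not cover the terminal-cost problem computed in [1].

## VII. Conclusions

For the ensemble (2) under (H0) and (H1), with the infinite-horizon mean-square cost, the costate can be eliminated from the singular control for every law. Equation (3) determines the singular surface, the feedback and the value without control bounds. The resulting bang–singular policy is globally optimal when the bounds are wide enough. For any bounds around zero and finite value, the singular feedback describes the optimal control after a finite time. The same problem governs small-scale average regulation near a nondegenerate fold in any dimension.

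We have not determined the initial transient under narrow bounds, and we make no claim for finite horizons with general terminal costs.

## References

[1] M. S. Aronna, G. de Lima Monteiro and O. Sierra. Singular arcs on average optimal control-affine problems. arXiv:2503.20569, 2025.

[2] M. S. Aronna, G. de Lima Monteiro and O. Sierra Fonseca. Average optimal control of uncertain control-affine systems. arXiv:2505.06204, 2025.

[3] M. S. Aronna, J. M. Machado and O. Sierra. Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831, 2026.

[4] M. S. Aronna, M. Palladino and O. Sierra. Dynamic programming principle and Hamilton–Jacobi–Bellman equation for optimal control problems with uncertainty. arXiv:2407.13045, 2024.

[5] C. Beekmann and K. Lux-Gottschalk. Optimal control of saddle node bifurcations. arXiv:2607.10217, 2026.

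[6] P. Bettiol and N. Khalil. Necessary optimality conditions for average cost minimization problems. *Discrete Contin. Dyn. Syst. Ser. B* 24, 2019.

[7] R. Camassa and D. D. Holm. An integrable shallow water equation with peaked solitons. *Phys. Rev. Lett.* 71, 1993.

[8] S. Chandrasekhar. *Radiative Transfer*. Oxford University Press, 1950.

[9] P. Deift, F. Lund and E. Trubowitz. Nonlinear wave equations and constrained harmonic motion. *Comm. Math. Phys.* 74, 1980.

[10] C. L. Epstein. Minimum energy pulse synthesis via the inverse scattering transform. *J. Magn. Reson.* 167, 2004.

[11] I. Kay and H. E. Moses. Reflectionless transmission through dielectrics and scattering potentials. *J. Appl. Phys.* 27, 1956.

[12] B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14, 1929.

[13] J.-S. Li. Ensemble control of finite-dimensional time-varying linear systems. *IEEE Trans. Automat. Control* 56, 2011.

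[14] P. W. Miller. Optimal control of symmetry-breaking dynamics near criticality. arXiv:2607.16188, 2026.

[15] R. M. Miura, C. S. Gardner and M. D. Kruskal. Korteweg–de Vries equation and generalizations. II. Existence of conservation laws and constants of motion. *J. Math. Phys.* 9, 1968.

[16] J. Moser. Geometry of quadrics and spectral theory. In *The Chern Symposium 1979*. Springer, 1980.

[17] M. Spence and D. Starrett. Most rapid approach paths in accumulation problems. *Internat. Econom. Rev.* 16, 1975.
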